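\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{Pr}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{\bf The Complete Posterior Distribution of Order Frequencies in Species Sampling Problems with Regenerative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a species sampling problem with ordering, species are ranked by a weight, such as the age of an allele, and $n$ observations are used to predict the frequencies of the first $r$ species after $m$ further observations. Under the ordered Pitman-Yor process (PYP) prior, Balocchi, Camerlenghi and Favaro found the posterior distribution of these frequencies on two events: the $r$ species are all new, or they are all old. We find the whole posterior distribution, given the observed ordered frequencies, under every regenerative prior. We show that these are the only priors for which its all-new part depends on the data only through $n$. For the ordered PYP with $\alpha\in(0,1)$ and $\theta>0$, we then compare the joint posterior distribution of the frequencies and their old/new indicators with an explicit product law that does not involve $\theta$. We determine the total variation distance, up to constants depending only on $(\alpha,\theta)$, for all $n,m,r$ and all data. Under growth and concentration conditions we also find its exact asymptotic value. For data drawn from the model, the expected distance is of order $\min\{1,r/(n+m)^{\alpha}\}$.
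\end{abstract}

\section{Introduction}

Species sampling problems (SSPs) ask what a sample of size $n$ says about the species that $m$ further observations would reveal \citep{GT56}. The Bayesian nonparametric (BNP) answer is a posterior distribution, and for Gibbs-type priors it is known for many functionals that ignore species' labels \citep{LMP07,FLP13}. In population genetics labels matter, because alleles are ordered by age \citep{DT86}. To cover this situation, \citet{BCF22} attached a weight $T_i$ to each label $X_i$ and studied the model
\begin{equation}\label{model}
(T_i,X_i)\,|\,Q\ \stackrel{\text{iid}}{\sim}\ Q,\qquad Q\sim\mathcal{Q},
\end{equation}
where species are listed by decreasing weight and $\mathcal Q$ is the ordered Pitman-Yor process (PYP) prior. Their target is the vector $(W_1,\ldots,W_r)$ of frequencies of the first $r$ species in the enlarged sample of size $N=n+m$.

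Call a species \emph{old} if it occurs among the first $n$ observations, and \emph{new} otherwise. Theorem 1 of \citet{BCF22} gives the posterior probabilities of $(W_1,\ldots,W_r)$ on the event $A_r$ that the first $r$ species are all new, and on the event $B_r$ that they are all old. For $r=1$ this is the whole posterior distribution. For $r\geq2$ old and new species can alternate, and the two events may carry little mass. For instance, with discount parameter $1/2$, $m=10n$ and $r=10$, they carry less than $3\%$ in the large $n$ limit (Section \ref{sec4}).

\subsection{Our contributions}

We first complete this theorem and extend it to all regenerative priors, a class indexed by a finite measure on $[0,1]$. Theorem \ref{thm1} gives the posterior probability of every arrangement of old and new species, jointly with their frequencies. It yields the BNP estimator of $W_r$ for every $r$. It also yields the posterior distribution of the number of new species of order at most $r$, with or without a prescribed frequency, which \citet[Section 5]{BCF22} proposed for future work. Theorem \ref{thm2} is a converse: the probabilities on $A_r$ depend on the data only through $n$ if and only if the prior is regenerative.

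We then describe the shape of this posterior distribution under the ordered PYP with $\alpha\in(0,1)$ and $\theta>0$. We compare it with a product law under which each species is old with probability $(n/N)^\alpha$, independently of the others, and the frequencies are conditionally independent. Theorem \ref{thm3} gives matching upper and lower bounds on the total variation distance, with no assumption on the data or on the relative sizes of $n$, $m$ and $r$. Theorem \ref{thm4} gives the exact asymptotic distance under growth and concentration conditions. For data drawn from the model, the distance vanishes in probability if and only if $r=o(N^\alpha)$. Finally, we obtain a closed-form approximation to the estimator of $W_r$. Its relative error is small, uniformly in $m$, when the first $r$ observed frequencies sum to $o(n/r)$.

Our starting point is the product formula of \citet{GP05} for regenerative compositions, from which Theorem \ref{thm1} follows by a short argument. \citet{J06} found the posterior law of a spatial neutral to the right measure $Q$ given the observations and their weights, together with the one-step seating rule, which corresponds to $m=1$. Most of our work goes into Theorems \ref{thm3} and \ref{thm4}. They are modeled on \citet{DF88}, who obtained the linear rate and its Gaussian constant for iid variables conditioned on their sum. Their theorem does not apply here: our counts are not identically distributed, their standardized moments are not uniformly bounded, and for $\theta\neq\alpha$ the likelihood ratio depends on the individual counts. The two regimes in our bound resemble those of \citet{BH84} for Poisson approximation.

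\subsection{Organization of the paper}

Section \ref{sec2} recalls regenerative priors and Section \ref{sec3} states the results. Section \ref{sec4} gives two illustrations, and Section \ref{sec5} discusses limitations. All proofs are in the Supplementary Material.

\section{Regenerative priors and the ordered PYP}\label{sec2}

An \emph{ordered prior} is a law $\mathcal Q$ in \eqref{model} under which distinct species have distinct weights almost surely. A sample of size $n$ then induces an ordered partition of $[n]=\{1,\ldots,n\}$, with $K_n$ blocks and ordered frequencies $\bM_n$. These partitions are exchangeable and consistent under restriction. We write $\Phi(\bm)$ for the probability of a given ordered partition with block sizes $\bm=(m_1,\ldots,m_k)$, and put $\Phi(\emptyset)=1$. We also set $n_j=m_j+\cdots+m_k$, $n_{k+1}=0$ and $(x)_{(j)}=x(x+1)\cdots(x+j-1)$.

The prior is \emph{regenerative} if there is a function $\varphi\geq0$ such that, for all $\bm$,
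\begin{equation}\label{product}
\Phi(\bm)=\prod_{j=1}^k\varphi(n_j,m_j).
\end{equation}
By \citet[Proposition 3.1 and Theorem 5.2]{GP05}, the possible functions $\varphi$ are exactly
\begin{equation}\label{levy}
\varphi(s,w)=\frac{\lambda_{s,w}}{\psi(s)},\qquad
\lambda_{s,w}=\int_{[0,1]}x^{w-1}(1-x)^{s-w}\Lambda(dx),\qquad
\psi(s)=\sum_{w=1}^s\binom sw\lambda_{s,w},
\end{equation}
where $\Lambda$ is a nonzero finite measure. The class contains the homogeneous spatial neutral to the right priors, with weights decreasing in the survival times \citep[Proposition 5.1]{J06}. See \citet{G10} for a survey.

The ordered PYP with $\alpha\in[0,1)$ and $\theta>0$ \citep{GP05,PW09} corresponds to $\Lambda(dx)=x^{-\alpha}(1-x)^{\theta-1}[\alpha(1-x)+\theta x]\,dx$. In this case
\begin{equation}\label{pyp}
\varphi(s,w)=\frac{(1-\alpha)_{(w-1)}}{(\theta+s-w)_{(w)}}\,\frac{\alpha(s-w)+\theta w}{s},
\qquad
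\psi(s)=\frac{s\,\Gamma(1-\alpha)\Gamma(\theta+s)}{\Gamma(\theta+s+1-\alpha)}.
\end{equation}

\section{BNP inference for all arrangements of old and new species}\label{sec3}

Consider the species of order $i$ in the enlarged sample. Let $I_i=1$ if it is old and $I_i=0$ if it is new, and let $V_i$ be its frequency among the $m$ additional observations. For $i>K_N$ put $I_i=V_i=0$. Set
\[
J_i=I_1+\cdots+I_i,\qquad U_i=m-V_1-\cdots-V_i .
\]
Old species keep their relative order. Hence, given $\bM_n=\bm$, we have $W_i=V_i+I_im_{J_i}$, with $m_0=0$.

\subsection{The complete posterior distribution}

\begin{theorem}\label{thm1}
Assume \eqref{model} with a regenerative prior. Let $n,m,r\geq1$, and let $\bm=(m_1,\ldots,m_k)$ have sum $n$ and $\Phi(\bm)>0$.
\begin{itemize}
\item[i)] Let $e_i\in\{0,1\}$ and $v_i\geq0$ be integers with $e_i+v_i\geq1$, for $i\le r$. Put $j_i=e_1+\cdots+e_i$ and $b=v_1+\cdots+v_r$, and suppose that $j=j_r\leq k$ and $b\leq m$. With $w_i=v_i+e_im_{j_i}$ and $N_i=N-w_1-\cdots-w_{i-1}$,
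\begin{equation}\label{post}
\P[I_i=e_i,\ W_i=w_i,\ i\leq r\,|\,\bM_n=\bm]
=\binom{m}{v_1,\ldots,v_r,m-b}\frac{\prod_{i=1}^r\varphi(N_i,w_i)}{\prod_{l=1}^j\varphi(n_l,m_l)}.
\end{equation}
\item[ii)] Given $\bM_n=\bm$, the sequence $(J_i,U_i)$ is a Markov chain that starts at $(0,m)$ and stops at $(k,0)$ after $K_N$ steps. It moves from $(j,u)$ to $(j+e,u-v)$ with probability $P_{j,u}(e,v)$, where
\begin{align*}
P_{j,u}(0,v)&=\binom uv\varphi(n_{j+1}+u,v), && 1\leq v\leq u,\\
P_{j,u}(1,v)&=\binom uv\frac{\varphi(n_{j+1}+u,m_{j+1}+v)}{\varphi(n_{j+1},m_{j+1})}, && 0\leq v\leq u,\quad j<k.
\end{align*}
From $(j,u)\ne(k,0)$, the next species is old with probability $\psi(n_{j+1})/\psi(n_{j+1}+u)$.
\end{itemize}
\end{theorem}

See Section \ref{S:thm1} for the proof. Under the ordered PYP, the right-hand side of \eqref{post} is
\begin{equation}\label{postpyp}
\binom{m}{v_1,\ldots,v_r,m-b}
\frac{(\theta+n_{j+1})_{(n-n_{j+1})}}{(\theta+N_{r+1})_{(N-N_{r+1})}}\,
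\frac{\prod_{i=1}^r(1-\alpha)_{(w_i-1)}(\alpha N_{i+1}+\theta w_i)/N_i}{\prod_{l=1}^j(1-\alpha)_{(m_l-1)}(\alpha n_{l+1}+\theta m_l)/n_l}.
\end{equation}
The two parts of Theorem 1 of \citet{BCF22} are the cases $e=(0,\ldots,0)$ and $e=(1,\ldots,1)$ of \eqref{postpyp}.

There can be $2^r$ arrangements, but the Markov property avoids summing over them. Set $P_{j,u}(e,v)=0$ outside the ranges above, let $f_0$ be the indicator of $(0,m)$, and define
\begin{equation}\label{rec}
f_{i+1}(j,u)=\sum_{e=0}^1\sum_{v=0}^{m-u}f_i(j-e,u+v)\,P_{j-e,u+v}(e,v).
\end{equation}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm1}, let $D_r$ be the number of new species of order at most $r$, and let $D_{r,\ell}$ be the number of those with frequency $\ell$. For $w\geq1$ and $d\geq0$,
\begin{align*}
\P[W_r=w\,|\,\bM_n=\bm]&=\sum_{j,u}f_{r-1}(j,u)P_{j,u}(0,w)+\sum_{j<k,\,u}f_{r-1}(j,u)P_{j,u}(1,w-m_{j+1}),\\
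\P[D_r=d\,|\,\bM_n=\bm]&=\sum_uf_r(r-d,u)+\mathbf 1\{k+d<r\}\,f_{k+d}(k,0).
\end{align*}
If every $P_{j,u}(0,\ell)$ in \eqref{rec} is multiplied by $z$, then $\sum_{j,u}f_r(j,u)+\sum_{i<r}f_i(k,0)$ becomes the posterior generating function of $D_{r,\ell}$. Under the ordered PYP, the marginal posterior distributions and means of $W_1,\ldots,W_r$ and $D_r$ can be computed in $O(n+r\min\{r,k\}\,m\log(m+1))$ arithmetic operations.
\end{corollary}

On $A_r$, formula \eqref{post} involves the data only through $n$. This property identifies the class of priors in Theorem \ref{thm1}.

\begin{theorem}\label{thm2}
For an ordered prior the following are equivalent:
\begin{itemize}
\item[i)] the prior is regenerative;
\item[ii)] for all $n,m,r$ and $w_1,\ldots,w_r\ge1$, the probability $\P[A_r,W_1=w_1,\ldots,W_r=w_r\,|\,\bM_n=\bm]$ is the same for all $\bm$ with sum $n$ and $\Phi(\bm)>0$;
\item[iii)] for all $n$, property ii) holds with $m=r=1$.
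\end{itemize}
\end{theorem}

See Section \ref{S:thm2} for the proof. Theorem \ref{thm2} is a sufficientness postulate stated in terms of the ordered partition alone. \citet{WM99} gave a different predictive characterization, for neutral to the right priors.

\subsection{Sharp approximation by a product law}

From now on the prior is the ordered PYP with fixed $\alpha\in(0,1)$ and $\theta>0$. The letters $c,C,\delta$ denote positive constants that depend only on $(\alpha,\theta)$. Put
\[
p=n/N,\qquad q=m/N,\qquad\gamma=p^\alpha .
\]
To allow every value of $r$, extend the data by $m_j=1$ for $j>k$, and let $a_j=m_1+\cdots+m_j$. Let $\NB(\kappa)$ be the negative binomial law with masses $(\kappa)_{(v)}q^vp^\kappa/v!$, $v\geq0$.

The \emph{product law} $\P^*$ is defined as follows. The $I_i$'s are iid Bernoulli$(\gamma)$. Given these, the $V_i$'s are independent. If $I_i=1$ then $V_i\sim\NB(m_{J_i}-\alpha)$, and if $I_i=0$ then $V_i$ has masses
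\begin{equation}\label{engen}
\frac{\alpha(1-\alpha)_{(v-1)}}{v!}\,\frac{q^v}{1-\gamma},\qquad v\geq1 .
\end{equation}
This law does not involve $\theta$. Distribution \eqref{engen} is the extended negative binomial of \citet{E74}, an exponential tilt of the law of \citet{S79}. The product law is suggested by the Poisson sampling of stable subordinators in \citet{P97}: give the species iid Sibuya frequencies, and assign each individual to the initial sample with probability $p$.

Let $d_r(\bm)$ be the total variation distance, that is, the largest difference in the probability of an event, between the posterior law of $(I_i,W_i)_{i\leq r}$ and its law under $\P^*$. Define
\[
h(a)=\min\{1,a/n\}\min\{1,qa\},\qquad
\eta_r(\bm)=\sum_{j=0}^r\binom rj\gamma^j(1-\gamma)^{r-j}h(a_j).
\]

\begin{theorem}\label{thm3}
Under the ordered PYP with $\alpha\in(0,1)$ and $\theta>0$, for all $n,m,r\geq1$ and all ordered frequencies $\bm$ with sum $n$,
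\[
c\,\eta_r(\bm)\leq d_r(\bm)\leq C\,\eta_r(\bm).
\]
\end{theorem}

See Sections \ref{S:ratio}--\ref{S:lower} for the proof. For $m\geq n$, the distance is thus comparable to the expected fraction, under $\P^*$, of the initial sample that belongs to the first $r$ species. For all $m$ we have $d_r(\bm)\leq Ca_r/n$, and in particular
\begin{equation}\label{cover}
\big|\P[A_r\cup B_r\,|\,\bM_n=\bm]-\gamma^r-(1-\gamma)^r\big|\leq Ca_r/n .
\end{equation}
Averaging over the data gives the exact range of validity of the approximation.

\begin{corollary}\label{cor2}
If the data are drawn from the ordered PYP of Theorem \ref{thm3}, then for all $n,m,r\geq1$
\[
c\min\{1,r/N^\alpha\}\leq\E[d_r(\bM_n)]\leq C\min\{1,r/N^\alpha\}.
\]
Hence $d_r(\bM_n)\to0$ in probability if and only if $r=o(N^\alpha)$.
\end{corollary}

We next identify the constant. For $0\leq t<1$, let $\Delta(t)$ be the total variation distance between the centered normal laws with variances $1$ and $1-t$.

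\begin{theorem}\label{thm4}
In the setting of Theorem \ref{thm3}, let $\bar a=\E^*[a_{J_r}]$. Consider a sequence of $(n,m,r,\bm)$ along which $q\bar a\to\infty$, $\limsup\bar a/n<1$, and $a_{J_r}/\bar a\to1$ in $\P^*$-probability. Then
\[
d_r(\bm)\sim\Delta(\bar a/n).
\]
If also $\bar a/n\to0$, then $d_r(\bm)\sim\bar a/(n\sqrt{2\pi\mathrm e})$.
\end{theorem}

Closeness in total variation does not by itself control means, so we treat the BNP estimator separately. The mean of $W_r$ under $\P^*$ is a rescaled binomial average of the observed frequencies:
\begin{equation}\label{est}
\widetilde W_r=\Big(\frac Nn\Big)^{1-\alpha}\sum_{j=1}^r\binom{r-1}{j-1}\gamma^{j-1}(1-\gamma)^{r-j}\,m_j .
\end{equation}

\begin{proposition}\label{prop1}
In the setting of Theorem \ref{thm3}, there is $\delta>0$ such that, if $a_r\leq\delta n$, then for every $m\geq1$
\[
1-C\,\frac{r\,a_r}{n}\leq\frac{\E[W_r\,|\,\bM_n=\bm]}{\widetilde W_r}\leq1+C\,\frac{a_r}{n}.
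\]
\end{proposition}

The last three results are proved in Sections \ref{S:cor2}--\ref{S:prop1}.

\section{Numerical illustrations}\label{sec4}

Mixed arrangements matter even in very small samples. Take $\alpha=\theta=1/2$, $\bm=(1,1)$, $m=1$ and $r=2$. By \eqref{post}, the arrangements (new, old) and (old, new) each have probability $\varphi(3,1)=1/5$. The event $A_2$ is impossible, and $B_2$ has probability $3/5$.

For large samples take $m=10n$, the ratio used in the simulations of \citet{BCF22}. If $n\to\infty$ and $a_r/n\to0$, then by \eqref{cover} the posterior mass of $A_r\cup B_r$ tends to $\gamma^r+(1-\gamma)^r$ with $\gamma=11^{-\alpha}$. The table lists this limit. Theorem \ref{thm1} describes the remaining mass.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $r=1$ & $r=2$ & $r=5$ & $r=10$\\
\midrule
$\alpha=1/4$ & 1 & 0.505 & 0.069 & 0.003\\
$\alpha=1/2$ & 1 & 0.579 & 0.169 & 0.028\\
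$\alpha=3/4$ & 1 & 0.724 & 0.405 & 0.164\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec5}

Under a regenerative prior, inference for order frequencies reduces to a two-dimensional Markov chain. Under the ordered PYP with $\alpha\in(0,1)$ and $\theta>0$, this chain can be replaced by a product law exactly when $\eta_r(\bm)$ is small. In that range the posterior distribution is essentially determined by $\alpha$, the ratio $m/n$ and the leading observed frequencies.

Some limitations remain. Like \citet{BCF22}, we condition on the ordered frequencies and not on the numerical values of the weights, and we keep the prior's parameters fixed. The approximation results exclude $\alpha=0$, which the exact results cover. The lower bound in Theorem \ref{thm3} concerns the frequencies together with their old/new indicators, and a single frequency may be well approximated over a longer range of orders. We do not claim that the factor $r$ in Proposition \ref{prop1} is sharp.

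\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs and details}

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor1}}\label{S:thm1}

By exchangeability we may condition on a particular ordered partition $(\beta_1,\ldots,\beta_k)$ of $[n]$ with sizes $\bm$. Choose disjoint subsets of $\{n+1,\ldots,N\}$ of sizes $v_1,\ldots,v_r$. The multinomial coefficient in \eqref{post} counts these choices. Adding $\beta_{j_i}$ to the $i$th subset whenever $e_i=1$ determines the first $r$ blocks of the enlarged sample.

Consider an ordered partition of $[N]$ that starts with these blocks and continues with an ordered partition $\sigma$ of the remaining indices. By \eqref{product}, its probability is $\prod_{i\le r}\varphi(N_i,w_i)$ times the value of $\Phi$ at the block sizes of $\sigma$. It restricts to $(\beta_1,\ldots,\beta_k)$ if and only if $\sigma$ restricts to $(\beta_{j+1},\ldots,\beta_k)$. By consistency, the values of $\Phi$ over all such $\sigma$ sum to $\Phi(m_{j+1},\ldots,m_k)$. Dividing by $\Phi(\bm)$ proves \eqref{post}.

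Writing the multinomial coefficient as a product of binomial coefficients turns \eqref{post} into the product of the $P_{j,u}(e,v)$ along the path. This is the Markov property. The binomial theorem and \eqref{levy} give $\sum_v\binom uv\lambda_{s+u,w+v}=\lambda_{s,w}$. Hence $\sum_vP_{j,u}(1,v)=\psi(n_{j+1})/\psi(n_{j+1}+u)$, which completes the proof of the theorem.

By induction, $f_i(j,u)=\P[K_N\geq i,J_i=j,U_i=u\,|\,\bM_n=\bm]$. The law of $W_r$ follows by making one step from time $r-1$. The statements on $D_r$ and $D_{r,\ell}$ follow by separating the paths with at least $r$ steps from those that stop earlier.

For the operation count, put $s=n_{j+1}+u+v$ and $w=v+em_{j+1}$, so that $s-w=n_{j+e+1}+u$. By \eqref{pyp},
\[
\binom{u+v}{v}\varphi(s,w)=\frac{(u+v)!}{s\,(\theta)_{(s)}}\cdot\frac{(\theta)_{(s-w)}}{u!}\cdot\frac{(1-\alpha)_{(w-1)}}{v!}\cdot[\alpha(s-w)+\theta w].
\]
For fixed $j$ and $e$, this is a sum of two products of a function of $u+v$, a function of $u$ and a function of $v$. Summing it against $f_i(j,u+v)$, over $v$ or over $u$, therefore takes two convolutions of length $O(m)$. Each costs $O(m\log(m+1))$ by the fast Fourier transform. There are $O(r\min\{r,k\})$ pairs $(i,j)$, and the factorials are tabulated in $O(N)$ operations. \qed

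\subsection{Proof of Theorem \ref{thm2}}\label{S:thm2}

Theorem \ref{thm1} shows that i) implies ii), and ii) contains iii). Assume iii). Then there are numbers $g_1(n)$ such that $\Phi(1,\bm)=g_1(n)\Phi(\bm)$ for all $\bm$ with sum $n\geq0$. Here $g_1(0)=1$, and both sides vanish when $\Phi(\bm)=0$.

We use induction on the first part, as in \citet[Proposition 3.2]{GP05}. Suppose that $\Phi(w,\bm)=g_w(n)\Phi(\bm)$ for all $n$ and all $\bm$ with sum $n$. Adding one element to an ordered partition with sizes $(w,\bm)$ gives
\[
\Phi(w,\bm)=\Phi(1,w,\bm)+\Phi(w+1,\bm)+\sum_{\bm'}\Phi(w,\bm').
\]
The sum runs over the $2k+1$ ways of adding an element to an ordered partition with sizes $\bm$, so $\sum_{\bm'}\Phi(\bm')=\Phi(\bm)$. Thus $\Phi(w+1,\bm)=g_{w+1}(n)\Phi(\bm)$, where
\[
g_{w+1}(n)=[1-g_1(n+w)]\,g_w(n)-g_w(n+1).
\]
Iterating over the parts gives \eqref{product} with $\varphi(s,w)=g_w(s-w)$. \qed

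\subsection{The likelihood ratio}\label{S:ratio}

The constants $c,C$ may change from line to line. We often use $qn=pm\geq1/2$. Work under $\P^*$ and write
\[
J=J_r,\qquad a=a_J,\qquad b=V_1+\cdots+V_r,\qquad s=a+b,\qquad S=qa-pb .
\]
Note that $a\geq J$ and
\begin{equation}\label{diffs}
\frac an-\frac sN=\frac Sn,\qquad \frac sN-\frac bm=\frac Sm,\qquad \frac1n+\frac1m=\frac1{qn}.
\end{equation}
Split $b=b'+b''$ into the contributions of old and new species. Then $S=S'+S''$, where $S'=q(a-\alpha J)-pb'$ and $S''=\alpha qJ-pb''$. A subscript $i$ on $b''$, $S$, $S'$ or $S''$ means that $r$ is replaced by $i$. Let $\cH$ be generated by the indicators and the counts of the new species.

\paragraph{Moments.} The law $\NB(\kappa)$ is compound Poisson with L\'evy masses $\kappa q^v/v$. Its first four cumulants are $\kappa q/p$, $\kappa q/p^2$, $\kappa q(1+q)/p^3$ and $\kappa q(1+4q+q^2)/p^4$. The same representation gives, for $V\sim\NB(\kappa)$ and uniformly in $\kappa$ and $q$,
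\begin{equation}\label{cf}
\E\,\mathrm e^{\mathrm ix(\kappa q-pV)}=\exp\{-\kappa qx^2/2+O(\kappa q|x|^3)\}.
\end{equation}
Given $\cH$ we have $b'\sim\NB(a-\alpha J)$, so
\begin{equation}\label{mom1}
\E^*[S'\,|\,\cH]=0,\qquad \E^*[(S')^2\,|\,\cH]=\E^*[pb'\,|\,\cH]=q(a-\alpha J).
\end{equation}
The variables $(1-I_i)V_i$ are iid with generating function $\gamma+1-(1-qz)^\alpha$. Their $t$th factorial moment is $\alpha(1-\alpha)_{(t-1)}\gamma(q/p)^t$. It follows that the increments of $S''_i$ are iid with mean $0$, variance $\alpha q\gamma$ and third absolute moment at most $Cq\gamma$. In particular $(S_i)$ is a martingale, and
\begin{equation}\label{mom2}
\E^*[(S'')^2]=\E^*[pb'']=\alpha q\gamma r,\qquad \E^*[S^2]=q\,\E^*[a].
\end{equation}

\paragraph{The ratio.} Let $L=L_r$ be the posterior probability of the path $(I_i,V_i)_{i\leq r}$ divided by its $\P^*$-probability. Then
\[
d_r=d_r(\bm)=\E^*[(1-L)_+].
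\]
We have $L=0$ unless $a\leq n$ and $b\leq m$. Suppose that both hold. Put $\zeta=\theta/\alpha-1>-1$ and $g(x)=\log(1+\zeta x)$, a smooth function on $[0,1]$. Let $x_i=W_i/N_i$. Let $y_i=m_{J_i}/n_{J_i}$ if $I_i=1$, and $y_i=0$ otherwise. The $\P^*$-probability of the path is
\[
p^aq^b\prod_{I_i=0}\frac{\alpha(1-\alpha)_{(V_i-1)}}{V_i!}\prod_{I_i=1}\frac{(m_{J_i}-\alpha)_{(V_i)}}{V_i!}.
\]
Dividing \eqref{postpyp} by it gives
\begin{equation}\label{logL}
\log L=G_\theta(a,b)+R,\qquad R=\sum_{i=1}^r[g(x_i)-g(y_i)],
\end{equation}
where
\[
G_\theta(a,b)=\sum_{i=0}^{b-1}\log\Big(1-\frac im\Big)+\sum_{i=1}^a\log\Big(1+\frac{\theta-i}n\Big)-\sum_{i=1}^{s}\log\Big(1+\frac{\theta-i}N\Big).
\]
We will compare these sums with the convex function $F(x)=-\int_0^x\log(1-y)\,dy$, through
\[
\mathcal D=nF(a/n)+mF(b/m)-NF(s/N).
\]

\begin{lemma}\label{lem1}
If $a\leq n/4$ and $b\leq(m+1)/2$, then
\begin{equation}\label{pert}
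|R|+|G_\theta(a,b)-G_1(a,b)|\leq C(qa+pb)/n .
\end{equation}
Moreover, for every path,
\begin{align}
(1-L)_+&\leq C\,[\,b(b-1)/q+qa^2+pb\,]/n,\label{bI}\\
(1-L)_+&\leq C\,[\,S^2/q+a+pb\,]/n.\label{bII}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $a\leq n/4$ and $b\leq(m+1)/2$. Then $s\leq3N/4$, so $N_i\geq N/4$, and $n_l\geq3n/4$ for $l\leq J$. If species $i$ is the $l$th old species, then $0\leq N_i-n_l\leq m$. Hence $|x_i-y_i|\leq C(V_i/N+qI_im_{J_i}/n)$, and this bounds $R$. For $\vartheta>0$,
\[
\partial_\vartheta G_\vartheta(a,b)=\sum_{i=1}^a\frac{m}{(n+\vartheta-i)(N+\vartheta-i)}-\sum_{i=a+1}^{s}\frac1{N+\vartheta-i}=O\Big(\frac{qa+pb}n\Big).
\]
This proves \eqref{pert}. Next, since $(b-1)/m\leq1/2$,
\[
G_1\geq\sum_{i=0}^{b-1}\log\Big(1-\frac im\Big)+\sum_{i=0}^{a-1}\log\frac{1-i/n}{1-i/N}\geq-C\Big[\frac{b(b-1)}m+\frac{qa^2}n\Big].
\]
As $m\geq qn$, this gives \eqref{bI}. Comparing sums with integrals gives $G_1\geq-\mathcal D+\log(1-s/N)$. The inequality $\log y\leq y-1$ yields $F(x)-F(z)-F'(z)(x-z)\leq(x-z)^2/(1-z)$. Taking $z=s/N$ and using \eqref{diffs}, we get $\mathcal D\leq4S^2/(qn)$. This gives \eqref{bII}.

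In the remaining cases both right-hand sides are at least $C/32$. Indeed, if $a>n/4$ then $a/n$ and $qa^2/n$ are at least $1/32$. If $a\leq n/4$ and $b>(m+1)/2$, then $b(b-1)/(qn)\geq1/2$ and $|S|\geq qn/4$, so $S^2/(qn)\geq1/32$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm3}}

We use the inequality of \citet{H60}: two increasing functions of independent Bernoulli variables have nonnegative covariance. Write
\[
\eta=\eta_r(\bm)=\E^*h(a),\qquad \mu=\E^*\min\{1,a/n\},\qquad \nu=\E^*\min\{1,qa\}.
\]
Harris' inequality gives $\eta\geq\mu\nu$.

The event $\{a>n/4\}$ has probability at most $4\mu$. On its complement apply \eqref{bII}, \eqref{mom1} and \eqref{mom2}. This gives $d_r\leq C(\mu+\gamma r/n)$. Also $\mu\geq1-\E^*\mathrm e^{-J/n}\geq c\min\{1,\gamma r/n\}$. Since $d_r\leq1$, we obtain
\[
d_r\leq C\mu .
\]
If $q\geq1/2$, then $\mu\leq2\eta$ and we are done. Let $q<1/2$. Then $\gamma>1/2$, so $\P^*[J\geq r/2]\geq1/2$. If $qr\geq1$, then $\nu\geq1/4$ and we are again done.

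It remains to treat $q<1/2$ and $qr<1$. Now $r<2n$, so $\mu\geq r/(4n)$ and $\nu\geq qr/4$. Also $h(a)\geq1/(2qn)$ when $qa>1$. Therefore
\begin{equation}\label{small}
\frac{r\nu}n\leq4\eta,\qquad\frac{qr^2}n\leq16\eta,\qquad\frac{\P^*[qa>1]}{qn}\leq2\eta .
\end{equation}
The factorial moments above give $\E^*b''\leq2qr$ and $\E^*[b''(b''-1)]\leq4q^2r^2$. Given the indicators, $b''$ is a sum of $r-J$ iid positive variables, so it decreases stochastically in $J$. By Harris' inequality,
\begin{equation}\label{assoc}
\E^*[b''\min\{1,qa\}]\leq2qr\nu,\qquad \E^*[(1+b'')^2;\,qa>1]\leq C\,\P^*[qa>1].
\end{equation}
We split $\E^*[(1-L)_+]$ into three parts.
\begin{itemize}
\item[i)] On $\{a>n/4\}$ we have $h(a)\geq1/32$, so this part is at most $32\eta$.
\item[ii)] On $\{a\leq n/4,\ qa\leq1\}$ we have $h(a)=qa^2/n$ and
\[
\E^*[b(b-1)\,|\,\cH]\leq8q^2a^2+4qa\,b''+b''(b''-1),\qquad \E^*[pb\,|\,\cH]\leq qa+b''.
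\]
By \eqref{bI} and \eqref{assoc}, this part is at most $C(\eta+r\nu/n+qr^2/n)$.
\item[iii)] On $\{a\leq n/4,\ qa>1\}$ we have $h(a)=a/n$ and $\E^*[S^2\,|\,\cH]\leq qa+(1+b'')^2$. By \eqref{bII} and \eqref{assoc}, this part is at most $C(\eta+\P^*[qa>1]/(qn)+qr/n)$.
\end{itemize}
By \eqref{small}, each part is at most $C\eta$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm3}}\label{S:lower}

The first lemma treats paths that use a small part of the initial sample. On such paths $\log L$ is too curved to stay near zero. The second lemma treats a single large old species. A stopping time then combines them.

\begin{lemma}\label{lem2}
There is $\delta\in(0,1/24]$ such that, for every $r$, on the event $\{1\leq a\leq2\delta n,\ b''\leq N/4\}$,
\[
\E^*[\,|L-1|\;|\,\cH]\geq c\,h(a).
\]
\end{lemma}

\begin{proof}
Condition on $\cH$, and regard $L$ as a function of the vector of additional counts of the $J$ old species. Let $\mathbf x_0,\mathbf x_1,\mathbf y_0,\mathbf y_1$ be independent vectors with independent $\NB((m_l-\alpha)/2)$ coordinates, $l\leq J$. Each $L^{ij}=L(\mathbf x_i+\mathbf y_j)$, $i,j\in\{0,1\}$, has the conditional law of $L$. The coordinate sums $X_0,X_1,Y_0,Y_1$ are iid $\NB(\kappa/2)$, where $\kappa=a-\alpha J\in[(1-\alpha)a,a]$.

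Put $\omega=\max\{1,qa\}\leq a$. There are constants $c_1,C_1$, depending only on $\alpha$, such that
\begin{equation}\label{spread}
\P[X_1-X_0\geq c_1\sqrt\omega/p,\ X_1\leq C_1\omega/p]\geq c_1\min\{1,qa\}.
\end{equation}
If $qa\leq1/2$, then $p\geq1/2$ and $\P[X_0=0,X_1=1]=p^\kappa\kappa q/2\geq\kappa q/4$, which proves \eqref{spread}. If $qa>1/2$, the symmetric variable $X_1-X_0$ has variance $\sigma^2=\kappa q/p^2$ and fourth moment at most $[3+6/(\kappa q)]\sigma^4\leq C\sigma^4$. The Paley--Zygmund inequality gives $\P[X_1-X_0\geq\sigma/2]\geq c$. Markov's inequality gives $\P[X_1>C_1\omega/p]\leq1/(2C_1)$, and \eqref{spread} follows for large $C_1$.

Let $\mathcal G$ be the event that the inequalities in \eqref{spread} hold for both $(X_0,X_1)$ and $(Y_0,Y_1)$. We claim that, for small $\delta$,
\begin{equation}\label{claim}
\max_{i,j}|L^{ij}-1|\geq c\,\frac{\omega}{qn}\qquad\text{on }\mathcal G .
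\end{equation}
Since $\omega/(qn)\leq2$, this is clear if some $L^{ij}$ is zero. So suppose that $b\leq m$ in all four configurations. In each of them
\[
s\leq2\delta n+N/4+2C_1\omega/p\leq(2\delta+1/4+4C_1\delta)N\leq N/2
\]
for small $\delta$. For a function $f$ of the configuration, write $\square f=f^{11}-f^{10}-f^{01}+f^{00}$.

Let $\rho=n+\theta-a-1$. Then $\rho\geq n/2$, because $a+1\leq4\delta n$. For $u=m-b\geq2$,
\begin{align*}
G_\theta(a,b+2)-2G_\theta(a,b+1)+G_\theta(a,b)
&=\log\Big(1-\frac1u\Big)-\log\Big(1-\frac1{u+\rho}\Big)\\
&\leq-\frac{\rho}{u(u+\rho)}\leq-\frac{p^2}{2qn}.
\end{align*}
The quantity $\square G_\theta$ is a sum of $(X_1-X_0)(Y_1-Y_0)$ such second differences. Hence
\[
\square G_\theta\leq-c_1^2\,\omega/(2qn).
\]

The terms $g(y_i)$ in $R$ are the same in all four configurations. Consider $\sum_ig(w_i/N_i)$ on the convex set of real vectors $w\geq0$ with $\sum_iw_i\leq N/2$. The derivative $\partial_{w_l}\partial_{w_{l'}}g(w_i/N_i)$ vanishes for $i<\max\{l,l'\}$. It is $O(N^{-2})$ for $i=\max\{l,l'\}$, and $O(w_iN^{-3})$ for larger $i$. So every second derivative of the sum is $O(N^{-2})$, uniformly in $r$. It follows that
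\[
|\square R|\leq\frac{C}{N^2}\|\mathbf x_1-\mathbf x_0\|_1\|\mathbf y_1-\mathbf y_0\|_1\leq\frac{4CC_1^2\omega^2}{n^2}\leq8CC_1^2\,\delta\,\frac{\omega}{qn},
\]
where $C$ does not depend on $\delta$. For small $\delta$ we get $|\square\log L|\geq c_1^2\omega/(4qn)$. Thus some $|\log L^{ij}|$ is at least $c_1^2\omega/(16qn)$, which proves \eqref{claim}. Finally,
\[
4\,\E^*[\,|L-1|\;|\,\cH]\geq c\,\frac{\omega}{qn}\,\P[\mathcal G]\geq c\,\frac{\max\{1,qa\}\min\{1,qa\}^2}{qn}=c\,h(a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem3}
Fix $\delta$ as in Lemma \ref{lem2}. Let $l\leq k$, $m_l\geq\delta n$ and $0\leq u\leq m$. Let $\pi$ be the probability law proportional to $P_{l-1,u}(1,\cdot)$, and let $\pi^*=\NB(m_l-\alpha)$. Then the total variation distance between $\pi$ and $\pi^*$ is at least $c$.
\end{lemma}

\begin{proof}
Suppose that the distance tends to zero along a sequence, and write $\kappa=m_l-\alpha\geq(1-\alpha)\delta n$. After passing to a subsequence, one of three cases holds.

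In the first case $m$ is constant. Then $\pi^*(m+1)\geq(\kappa q)^{m+1}p^n/(m+1)!$ is bounded away from zero, because $qn\geq1/2$ and $p^n\geq\mathrm e^{-m}$. In the second case $n$ and $m_l$ are constant and $m\to\infty$. Under $\pi^*$, the variable $pV$ then converges to a gamma variable, while $pm\to n$. In both cases $\pi^*[V>m]$ stays bounded away from zero. This is a contradiction, since $\pi[V>m]=0$.

In the third case $n,m\to\infty$, so $\kappa q\to\infty$. Put $\bar v=\kappa q/p$ and $\sigma^2=\bar v/p$. By \eqref{cf}, $(V-\bar v)/\sigma$ is asymptotically standard normal under $\pi^*$, and hence under $\pi$. We show that its variance under $\pi$ is too small for this. By \eqref{pyp},
\[
\pi(v)\propto\binom uv\Gamma(\kappa+v)\,\Gamma(\theta+n_{l+1}+u-v)\,\big[\alpha(\theta+n_{l+1}+u-v)+\theta(\kappa+v)\big].
\]
So under $\pi$ the variable $V$ is Binomial$(u,X)$ given $X$, where $X$ is a mixture of Beta$(\kappa,\theta+n_{l+1}+1)$ and Beta$(\kappa+1,\theta+n_{l+1})$. The two beta laws have the same parameter sum, which exceeds $n_l$. Thus $\bar x=\E X=m_l/n_l+O(1/n)$ and $\mathrm{Var}\,X\leq\bar x(1-\bar x)/n_l+n_l^{-2}$. Consequently
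\[
\mathrm{Var}_\pi V\leq u\bar x(1-\bar x)(1+u/n_l)+u^2/n_l^2 .
\]
Since $u\leq m$ and $n_l\geq\delta n$, the first term is $O(\sigma^2)$ and the second is $o(\sigma^2)$. Tightness of $(V-\bar v)/\sigma$ and Chebyshev's inequality now give $u\bar x=\bar v+O(\sigma)\sim\bar v$. Hence $u/n_l\sim q/p$ and $1+u/n_l\sim1/p$. As $m_l/n_l\geq\delta$, we obtain $\limsup\mathrm{Var}_\pi V/\sigma^2\leq1-\delta$. This contradicts the lower semicontinuity of the variance under weak convergence.
\end{proof}

We now prove the lower bound. Let $l=\min\{j:a_j\geq\delta n\}\leq k$. Let $\tau$ be the smaller of $r$ and the first $i$ with $J_i=l$, and put $\tilde a=a_{J_\tau}$. Distinct paths stopped at $\tau$ define disjoint events, so
\[
2d_r\geq\E^*|L_\tau-1|.
\]
Also $J_\tau=\min\{J,l\}$ and $h(a_l)\geq\delta^2/2$, so $h(\tilde a)\geq\delta^2h(a)/2$. It is therefore enough to show that
\begin{equation}\label{goal}
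\E^*|L_\tau-1|\geq c\,\E^*h(\tilde a).
\end{equation}

If $\tilde a>2\delta n$, then species $\tau$ is the $l$th old species and $m_l>\delta n$. Condition on the indicators and on $V_1,\ldots,V_{\tau-1}$. If these counts sum to more than $m$, then $L_\tau=0$. Otherwise $L_\tau=\xi\,\pi(V_\tau)/\pi^*(V_\tau)$ for a constant $\xi\geq0$, with $\pi,\pi^*$ as in Lemma \ref{lem3}. The conditional mean of $|L_\tau-1|$ is then $\|\xi\pi-\pi^*\|_1$. This is at least $|\xi-1|$, and hence at least $\|\pi-\pi^*\|_1/2\geq c$ by the triangle inequality.

If $2\delta n<1$, this covers every path with $\tilde a>0$, and \eqref{goal} follows. Otherwise we also apply Lemma \ref{lem2} with $r$ replaced by $\tau$, which is a function of the indicators. We obtain
\[
\E^*|L_\tau-1|\geq c\,\E^*[h(\tilde a);\ b''_\tau\leq N/4].
\]
Here $l\leq\delta n+1\leq3\delta n$. Optional stopping for $S''_i$ gives $p\,\E^*b''_\tau=\alpha q\,\E^*J_\tau\leq3\delta n$. Thus $\P^*[b''_\tau>N/4]\leq12\delta\leq1/2$. The number $\tau-J_\tau$ of new species is a decreasing function of the indicators. So both $h(\tilde a)$ and $\P^*[b''_\tau\leq N/4\,|\,I_1,\ldots,I_r]$ are increasing functions of them. Harris' inequality now gives \eqref{goal}. \qed

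\subsection{Proof of Corollary \ref{cor2}}\label{S:cor2}

By \eqref{product}, when $s$ of the $n$ observations remain to be listed, the next observed frequency equals $w$ with probability $\binom sw\varphi(s,w)$. By \eqref{pyp}, $cs^\alpha\leq\psi(s)\leq Cs^\alpha$.

By \eqref{levy}, this frequency has mean $s\psi(1)/\psi(s)\leq Cn^{1-\alpha}$. Hence $\E h(a_j)\leq\E\min\{a_j,n\}/n\leq Cjn^{-\alpha}$. Averaging over $j\sim\mathrm{Binomial}(r,\gamma)$ gives $\E\eta_r(\bM_n)\leq CrN^{-\alpha}$.

A Binomial$(s,x)$ variable with $x\geq1/2$ is at least $s/2$ with probability at least $1/2$. So by \eqref{levy}, the next frequency is at least $s/2$ with probability at least $\Lambda([1/2,1])/(2\psi(s))\geq cn^{-\alpha}$. It follows that $\P[a_j<n/4]\leq(1-cn^{-\alpha})^j$. Since $h\geq1/32$ on $[n/4,\infty)$, averaging over $j$ gives
\[
\E\eta_r(\bM_n)\geq\tfrac1{32}\big[1-(1-cN^{-\alpha})^r\big]\geq c\min\{1,rN^{-\alpha}\}.
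\]
The corollary follows from Theorem \ref{thm3} and $0\le d_r\leq1$. \qed

\subsection{Proof of Theorem \ref{thm4}}

Put $t=\bar a/n$ and $Z=S/\sqrt{q\bar a}$. It suffices to consider subsequences along which $t\to t_0\in[0,1)$. The assumptions imply $n,m,\bar a\to\infty$. All stochastic orders refer to $\P^*$.

\paragraph{Asymptotic normality.} Let $\beta=\alpha\gamma r/\bar a\le1$. Since $\mathrm{Var}^*J\leq\gamma r\leq\bar a$, we have $(a-\alpha J)/\bar a=1-\beta+o_P(1)$. Take $x=y/\sqrt{q\bar a}$ with $y$ fixed. By \eqref{cf},
\[
\E^*[\mathrm e^{\mathrm ixS'}\,|\,\cH]=\mathrm e^{-(1-\beta)y^2/2}+o_P(1).
\]
The moments of the increments of $S''$ give
\[
\E^*\mathrm e^{\mathrm ixS''}=[1-\alpha q\gamma x^2/2+O(q\gamma|x|^3)]^r=\mathrm e^{-\beta y^2/2}+o(1).
\]
As $S''$ is $\cH$-measurable, $Z$ converges in law to a standard normal variable $Z_0$. By Doob's inequality and \eqref{mom2}, $S^{\max}=\max_{i\leq r}|S_i|$ is $O_P(\sqrt{q\bar a})$, so $S^{\max}/n=o_P(t)$. By \eqref{diffs}, each of $a/n$, $b/m$ and $s/N$ equals $t(1+o_P(1))$. We may therefore work on an event where they are bounded away from $1$.

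\paragraph{Expansion of the ratio.} The trapezoidal rule gives
\[
\sum_{i=0}^{b-1}\log(1-i/m)=-mF(b/m)-\tfrac12\log(1-b/m)+O(b/m^2),
\]
and similarly for the other two sums in $G_1$. Thus $G_1=-\mathcal D-\frac12\log(1-t)+o_P(t)$. A Taylor expansion of $F$ at $s/N$ and \eqref{diffs} give
\[
\mathcal D=\frac{S^2(1+o_P(1))}{2qn(1-t)}=\frac{tZ^2}{2(1-t)}+o_P(t).
\]
Let $\varepsilon=\log(1-s/N)-\log(1-a/n)$, so that $\varepsilon=O(|S|/n)=o_P(t)$. Uniformly for $\vartheta$ between $1$ and $\theta$, we have $\partial_\vartheta G_\vartheta=\varepsilon+O(a/n^2+s/N^2)$. Hence $G_\theta=G_1+o_P(t)$.

For $R$, put $\chi(x)=g(x)+\zeta\log(1-x)$, and note that $\chi'(0)=0$. The products $\prod_i(1-x_i)=1-s/N$ and $\prod_i(1-y_i)=1-a/n$ telescope, so
\[
R=-\zeta\varepsilon+\sum_i[\chi(x_i)-\chi(y_i)].
\]
The same products show that all $x_i,y_i$ are bounded away from $1$ and that $\sum_i(x_i+y_i)=O(1)$. Since $pN_{i+1}=n-a_{J_i}+S_i$,
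\[
1-x_i=\frac{n-a_{J_i}+S_i}{n-a_{J_{i-1}}+S_{i-1}},\qquad 1-y_i=\frac{n-a_{J_i}}{n-a_{J_{i-1}}}.
\]
Thus $x_i-y_i=O(S^{\max}/n)$ and $\chi(x_i)-\chi(y_i)=O((x_i+y_i)S^{\max}/n)$. So $R=o_P(t)$, and
\[
\log L=\log\ell_t(Z)+o_P(t),\qquad \ell_t(z)=(1-t)^{-1/2}\exp\Big\{-\frac{tz^2}{2(1-t)}\Big\}.
\]

\paragraph{Conclusion.} The function $\ell_t$ is the ratio of the two normal densities, so $\Delta(t)=\E(1-\ell_t(Z_0))_+$. If $t_0>0$, bounded convergence gives $d_r\to\Delta(t_0)>0$.

If $t_0=0$, then $(1-L)_+/t$ converges in law to $(Z_0^2-1)_+/2$. By \eqref{bII} and $pb\leq qa+|S|$, it is eventually at most $C(Z^2+|Z|+a/\bar a)$. The nonnegative variables $Z^2$ and $a/\bar a$ have mean one, as do their limits in law. They are therefore uniformly integrable. Hence
\[
d_r/t\to\tfrac12\E(Z_0^2-1)_+=(2\pi\mathrm e)^{-1/2}.
\]
By dominated convergence, $\Delta(t)/t$ has the same limit. \qed

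\subsection{Proof of Proposition \ref{prop1}}\label{S:prop1}

Since $W_r=0$ when $K_N<r$, we have $\E[W_r\,|\,\bM_n=\bm]=\E^*[LW_r]$. Let $\mathcal F$ be generated by the first $r-1$ steps, and put $\tilde m=m_{J_{r-1}+1}\in[1,a_r]$ and $Y=S_r-S_{r-1}$. Then $pW_r=I_r\tilde m-Y$. The moments in Section \ref{S:ratio} give
\[
\E^*[Y\,|\,\mathcal F]=0,\qquad \E^*[Y^2\,|\,\mathcal F]=q\gamma\tilde m,\qquad |\E^*[Y^3\,|\,\mathcal F]|\leq Cq\gamma\tilde m .
\]
Hence $\E^*[pW_r\,|\,\mathcal F]=\gamma\tilde m$. This shows that $\E^*W_r=\widetilde W_r$ and $p\widetilde W_r\geq\gamma$.

\paragraph{Lower bound.} The same moments give $\E^*[pW_rY^2\,|\,\mathcal F]\leq Cq\gamma\tilde m^2\leq Cqa_r\gamma\tilde m$. By \eqref{mom1} and \eqref{mom2},
\[
\E^*[pW_r(S'_{r-1})^2]\leq qa_r\,p\widetilde W_r,\qquad
\E^*[pW_r(S''_{r-1})^2]\leq\gamma a_r\,qr\leq qra_r\,p\widetilde W_r .
\]
So $\E^*[W_rS^2]\leq Cqra_r\widetilde W_r$. Since $pb\leq a+|S|\leq a+1+S^2/q$, inequality \eqref{bII} gives $(1-L)_+\leq C(S^2/q+a_r)/n$. Therefore $\E^*[W_r(1-L)_+]\leq C(ra_r/n)\widetilde W_r$.

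\paragraph{Upper bound.} It suffices to show that $\log L\leq Ca_r/n$ on every path with $b\leq m$. We have $g(x)\leq-|\zeta|\log(1-x)$ and, for $\delta\le1/4$, $-\sum_ig(y_i)\leq Ca/n$. So by \eqref{logL},
\[
\log L\leq H(b)+Ca_r/n,\qquad H(b)=G_\theta(a,b)-|\zeta|\log\Big(1-\frac{a+b}N\Big).
\]
For $b<m$, the inequality $\log y\leq y-1$ gives
\[
H(b+1)-H(b)=\log\frac{m-b}{q(N+\theta-s-1)}+|\zeta|\log\frac{N-s}{N-s-1}\leq\frac{a+1+|\zeta|-bn/m}{N-s-1}.
\]
Thus $H$ is maximal at some $b<1+m(a+1+|\zeta|)/n$. For small $\delta$, this $b$ satisfies $b\leq(m+1)/2$ and $s/N\leq Ca_r/n$. By \eqref{pert}, $H(b)\leq G_1(a,b)+Ca_r/n$. Finally, comparing sums with integrals and using the convexity of $F$,
\begin{align*}
G_1(a,b)&\leq NF\Big(\frac sN\Big)-nF\Big(\frac{(a-1)_+}n\Big)-mF\Big(\frac{(b-1)_+}m\Big)\\
&\leq N\Big[F\Big(\frac sN\Big)-F\Big(\frac{(s-2)_+}N\Big)\Big]\leq2F'\Big(\frac sN\Big)\leq C\,\frac{a_r}n .
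\end{align*}
This completes the proof. \qed

\end{document}
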